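# Lower bounds for minimizing total weighted completion time with a LIFO buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $n$ jobs is to be rearranged through a stack of capacity $S$ so as to minimize the total weighted completion time on a single machine. Nicosia, Pacifici, Pferschy, Resch and Righini solve this problem by dynamic programming in $O(n^3S)$ time. We show that this bound is tight for two classes of algorithms. First, for $5\le S\le n/26$, every $(\min,+)$ circuit for the problem needs $\Omega(n^3S)$ minimum operations, even if all integer polynomials in the job data are available for free. This result is unconditional. Second, we reduce maximum-weight clique to the problem. Under the combinatorial clique hypothesis, no combinatorial algorithm solves all instances with $S\le n^\gamma$ in $O(n^{3+\gamma-\delta})$ time, for any $0<\gamma\le1$ and $\delta>0$. Some restriction on the algorithms is necessary, since the recent subcubic shortest path algorithm gives $O(n^{2.9995}S)$ time for polynomially bounded data.

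## 1 Introduction

When parts travel to a machine on a conveyor, their order can be changed only as far as the handling equipment allows. Nicosia et al. (2021) study the case in which a part may be lifted onto a stack of capacity $S$ and released later. Without this restriction, total weighted completion time is minimized by sorting (Smith 1956). With it, their algorithm takes $O(n^3S)$ time, which is $O(n^4)$ in the worst case. We ask how much of this effort is necessary.

There are reasons to hope for a much faster method. An instance consists of only $2n$ numbers, and the cost of interchanging two jobs is a $2\times2$ determinant. Other cubic recursions over intervals with such structured costs can be accelerated considerably, as for optimal search trees (Knuth 1971) and matrix chain products (Hu and Shing 1982, 1984). One might also expect the factor $S$ to be avoidable.

Later work on the LIFO model by Pferschy et al. (2022) gives exact methods for the weighted number of late jobs, which is NP-hard. Fine-grained lower bounds are known for several pseudo-polynomial scheduling algorithms (see, e.g., Abboud et al. 2020). We know of no earlier superlinear lower bound for the problem considered here.

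A related line of research models pure dynamic programs as $(\min,+)$ circuits (Jerrum and Snir 1982; Jukna 2016). From it we take the restriction of a circuit to a face and the counting argument for Sidon sets (Schnorr 1976; Gashkov and Sergeev 2012; Jukna 2016). These tools are usually applied to circuits whose inputs are independent variables. Our circuits need only be correct on actual scheduling instances, so they may exploit every algebraic relation among the costs.

A second line derives lower bounds for parsing from clique detection. Abboud et al. (2018) encode three lists of vertex subsets in a string and let the parser choose one subset from each list. Balasubramanian et al. (2026) store a tuple of vertices in the height of a stack. We use both ideas. The difficulty in our setting is that there is no grammar or automaton to design, so every choice must be enforced through processing times and weights.

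These works use the *combinatorial clique hypothesis*: for fixed $q\ge3$ and $\delta>0$, no combinatorial algorithm detects a $q$-clique in an $N$-vertex graph in $O(N^{q-\delta})$ time. "Combinatorial" is the customary informal term for algorithms that avoid fast matrix multiplication and similar algebraic methods. The distinction matters, since Alman and Vassilevska Williams (2026) have used such methods to refute the APSP and weighted clique hypotheses. We assume nothing about unrestricted algorithms.

Section 2 fixes the notation and records the speed-up that algebraic methods give. Section 3 shows that jobs can simulate items travelling along a line. Section 4 uses this to prove the unconditional bound for circuits (Theorem 9). Section 5 gives the reduction from maximum-weight clique (Theorem 14) and its consequences for limited and unlimited stacks. Section 6 lists open questions.

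## 2 Problem statement

The jobs $1,\dots,n$ arrive in this order. Job $j$ has a processing time $p_j$ and a weight $w_j$, both nonnegative integers. A move $i\to j$ keeps job $i$ on the stack while jobs $i+1,\dots,j$ go ahead of it. We say that $i$ *passes* these jobs.

**Definition 1.** A *plan* assigns an end $e(i)\ge i$ to every job $i$, where $e(i)=i$ means that $i$ is not moved. It must satisfy two conditions.

1. *LIFO:* if $i<i'\le e(i)$, then $e(i')\le e(i)$.
2. *Capacity:* for each $h$, at most $S$ jobs satisfy $i\le h<e(i)$. These jobs *span* the gap after $h$.

As shown by Nicosia et al. (2021), a plan changes the total weighted completion time by its *cost* $\sum_i m(i,e(i))$, where

$$m(i,j)=\sum_{h=i+1}^{j}(w_ip_h-p_iw_h).$$

Problem $1|\textit{resch-LIFO}|\sum w_jC_j$ asks for the minimum cost, which we denote by $\mathrm{OPT}$. Their algorithm computes $\mathrm{OPT}=D(1,n,S)$ from

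$$D(i,j,\ell)=\min_{i\le h\le j}\{m(i,h)+D(i+1,h,\ell-1)+D(h+1,j,\ell)\},\tag{1}$$

with $D(i,j,\ell)=0$ if $i>j$ or $\ell=0$.

Once level $\ell-1$ is known, $D(i,j,\ell)$ is the distance from $i$ to $j+1$ in the acyclic digraph whose arc $(i,h+1)$ has length $m(i,h)+D(i+1,h,\ell-1)$. All distances in an $n$-vertex digraph with polynomially bounded integer lengths and no negative cycle can be computed in $O(n^{2.9995})$ time (Alman and Vassilevska Williams 2026, Theorem 2). This gives the following.

**Observation 2.** For polynomially bounded data, $\mathrm{OPT}$ can be computed in $O(n^{2.9995}S)$ time.

Replacing every $w_j$ by $w_j+Mp_j$ leaves all move costs unchanged. Negative weights are therefore harmless when all $p_j$ are positive. We use rational data in the constructions and return to integers at the end.

## 3 Items on a line

For a job with $p_j>0$, call $z_j=-w_j/(2p_j)$ its *target*. Then

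$$m(i,j)=2p_i\sum_{h=i+1}^j p_h(z_h-z_i),$$

so passing a job with a larger target increases the cost.

**Definition 3.** A *layout* is a finite set of nonnegative integers, called *sites*, each carrying a possibly empty list of *items*. An item $i$ at site $x_i$ has a mass $\mu_i>0$ and a target $z_i>x_i$.

Given $\varepsilon>0$ with $\varepsilon\sum_i\mu_i(1+z_i)<1/2$, we turn a layout into a job sequence. The lists appear in the order of their sites, and item $i$ becomes the job $(p,w)=(\varepsilon\mu_i,-2\varepsilon\mu_iz_i)$. Between the lists of consecutive sites $x<x'$ we insert one job, the *spacer of $x'$*, with

$$p=x'-x-\varepsilon\sum_{h\text{ at }x}\mu_h,\qquad w=x^2-x'^2+2\varepsilon\sum_{h\text{ at }x}\mu_hz_h .$$

An item $i$ *stops at* site $y$ if $e(i)$ is the spacer of $y$ or an item at $y$.

**Lemma 4.** Every move of a spacer has positive cost. If item $i$ stops at $y$, then

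$$
\begin{aligned}
m(i,e(i))={}&\varepsilon\mu_i\big[(z_i-y)^2-(z_i-x_i)^2\big]\\
&+2\varepsilon^2\mu_i\Big[\sum_{h\text{ at }y,\ h\le e(i)}\mu_h(z_h-z_i)-\sum_{h\text{ at }x_i,\ h\le i}\mu_h(z_h-z_i)\Big].
\end{aligned}\tag{2}
$$

*Proof.* By the condition on $\varepsilon$, the spacer between $x$ and $x'$ has a positive processing time and a target in $(x,x')$. All later jobs have targets above $x'$, which proves the first claim.

The jobs from the beginning of the list at $x_i$ to the beginning of the list at $y$ have total processing time $y-x_i$ and total weight $x_i^2-y^2$. They give the first line of (2). The second line corrects for the two partial lists. ∎

We call the two lines of (2) the *first-order* and the *second-order* cost of the item. To first order, an item wants to stop as close to its target as it can. Deleting a move from a plan leaves a plan, so no optimal plan moves a spacer.

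**Lemma 5.** Fix the sites and the lengths of their lists. Let $\pi$ be a plan in which every move starts at an item and ends at a spacer. Then $\pi$ is optimal on a nonempty open cone of positive data $(p,w)$.

*Proof.* Use unit masses. Give each moved item the site where it stops as its target. Give the unmoved items at site $x$ increasing targets in $(x,x+1/2)$. For small $\varepsilon$, Lemma 4 shows that the end prescribed by $\pi$ is the unique minimizer of $m(i,\cdot)$ for every job $i$. These strict inequalities survive when we make the weights positive, perturb the data slightly, or scale them. ∎

Both lower bounds use five consecutive *regions* of sites, numbered $1,\dots,5$, and the six *links*

$$\mathcal E=\{12,\ 23,\ 13,\ 35,\ 45,\ 15\}.$$

No two links cross. If regions 2 and 4 are identified, the links form a complete graph on four vertices. In each region a plan will make one choice, and the stack capacity will force the choices in regions 2 and 4 to agree.

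Regions are built from *cells*. A cell consists of three sites $x-1,x,x+1$, of which $x$ is its *port*. Site $x-1$ carries a single item, the *cover*. If the cover stops at $x+1$, the LIFO condition prevents the items at the port from travelling beyond $x+1$.

## 4 Pure dynamic programs

**Definition 6.** For fixed $n$ and $S$, a *circuit* has binary $\min$ and $+$ gates. Its inputs are arbitrary polynomials in $p_1,\dots,p_n,w_1,\dots,w_n$ with integer coefficients. It is *correct* if it outputs $\mathrm{OPT}$ for all nonnegative integer data.

Recursion (1) is a correct circuit with $O(n^3S)$ gates. Asking for the optimal total weighted completion time instead of $\mathrm{OPT}$ makes no difference, because the value of the initial sequence is an integer polynomial.

Each gate *produces* a finite set of polynomials. An input produces a singleton, a $\min$ gate produces the union of its two incoming sets, and a $+$ gate produces all their pairwise sums. The circuit outputs the minimum over the set $X$ produced at its last gate. Thus, in a correct circuit,

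$$Q(p,w)\ge \mathrm{OPT}(p,w)\quad\text{for every }Q\in X\text{ and every instance.}\tag{3}$$

### 4.1 A family of plans

Let $5\le S\le n/26$, $s=S-4$ and $\nu=\lfloor n/32\rfloor$. We describe the lists of a layout, together with a set of *allowed* moves. An allowed move to a site ends at the spacer of that site.

- The first site carries $s-1$ *fillers*, which may move to a final site after region 5.
- Each region begins with a site carrying one *key*, which may move to any port of the region. This site is followed by $\nu$ cells in regions 1, 3 and 5, and by $s$ cells in regions 2 and 4.
- A cover may move to the last site of its cell.
- For each link $rr'$, every port of region $r$ carries one *messenger*, which may move to any port of region $r'$.
- In regions 2 and 4, the last site of each cell carries one *counter*, except that the last cell has two. A counter may move to the first site of the next region.

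This gives $16\nu+13s+12\le n$ jobs. We append empty sites until there are exactly $n$.

For $1\le a,b,c\le\nu$ and $1\le d\le s$, define the plan $\pi(a,b,c,d)$ as follows. The five keys move to the ports numbered $a,d,b,d,c$, and the covers of all other cells move. For each link, one messenger moves between the two chosen ports. In regions 2 and 4, the $s-d+2$ counters of cells $d,\dots,s$ move. Finally, the first $d-1$ fillers move.

These moves satisfy the LIFO condition. A gap is spanned by at most $d-1$ fillers, three messengers and $s-d+2$ other items, which is $S$ in total. Hence $\pi(a,b,c,d)$ is a plan.

Let $\mathcal F$ be the set of the $\nu^3s$ cost polynomials of these plans. Every correct circuit has $\mathcal F\subseteq X$. Indeed, for $f\in\mathcal F$, Lemma 5 shows that $\prod_{Q\in X}(Q-f)$ vanishes at all integer points of an open cone. The product is therefore the zero polynomial, and so is one of its factors.

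### 4.2 Isolating the family

**Lemma 7.** A correct circuit can be turned into a circuit that produces exactly $\mathcal F$ and has no more $\min$ gates.

*Proof.* Let $\lambda$ be an affine function of the coefficients of a polynomial. Suppose that $\lambda$ is nonnegative on the currently produced set and zero on $\mathcal F$. At every gate, retain only the minimizers of the linear part of $\lambda$. At a $+$ gate these are the sums of the incoming minimizers. At a $\min$ gate they are the minimizers of one or both incoming sets. Thus, by deleting wires, we obtain a circuit producing exactly those members with $\lambda=0$. We call this *imposing* $\lambda=0$. It preserves (3) and the inclusion of $\mathcal F$.

*Step 1: bilinear forms.* Suppose the largest degree in $p$ among the produced polynomials is $t\ge2$. Scaling $p$ in (3) shows that the part of each $Q$ of degree $t$ in $p$ is nonnegative on all instances. Its sum over a sufficiently large finite grid of instances is thus nonnegative, and is zero only if that part vanishes identically. Impose that this sum is zero, and repeat until the degree in $p$ is at most one. Do the same for $w$.

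By (3), $Q(p,0)\ge0$ and $Q(0,w)\ge0$, so we can likewise impose that these two polynomials vanish. Now $Q=\sum_{i,j}B_{ij}w_ip_j$ with integers $B_{ij}$.

In the following tests we specify jobs as pairs $(p,w)$. All other jobs are $(0,0)$.

*Step 2: interchanges.* A single job $(1,1)$ shows that $B_{ii}\ge0$. Impose equality. Two jobs $(1,1)$ then show that $B_{ij}+B_{ji}\ge0$. Impose equality again, so that

$$Q=\sum_{i<j}B_{ij}(w_ip_j-p_iw_j).$$

The jobs $(1,0)$ and $(0,1)$, taken in both orders, give $0\le B_{ij}\le1$ for $i<j$. Hence $B_{ij}\in\{0,1\}$.

*Step 3: moves.* Suppose $i<j<h$, $B_{ih}=1$ and $B_{ij}=0$. Give these jobs the data $(2,2),(1,0),(0,1)$. Then $Q\le-2$. However, only job $j$ has a move of negative cost, and $\mathrm{OPT}=-1$. This contradicts (3).

Consequently $Q=\sum_i m(i,e(i))$ for some ends $e(i)\ge i$. The indicator of the move $i\to j$ is the linear function $B_{ij}-B_{i,j+1}$, where $B_{i,n+1}=0$. Impose that it vanishes for every move that is not allowed.

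*Step 4: plans.* Allowed moves start at items and end at spacers. A violation of the LIFO condition therefore consists of moves $i\to j$ and $i'\to j'$ with $i<i'<j<j'$, where $j$ and $j'$ are unmoved. Give these four jobs the data $(1,1),(1,0),(0,2),(2,1)$. Then $Q=-1-3=-4$.

In a plan, job $i$ costs at least $-1$, with equality only if it passes $j$ but not $j'$. Job $i'$ costs at least $-3$, with equality only if it passes $j'$. No other job has a negative cost. The two equalities are incompatible, so $\mathrm{OPT}>-4$, contradicting (3).

If $S+1$ items span one gap, give them the data $(1,0)$ and give the earliest of their ends the data $(0,1)$. Then $Q=-(S+1)$ and $\mathrm{OPT}\ge-S$, again a contradiction. Every remaining polynomial is thus the cost of a plan.

*Step 5: the family.* We impose equality in each of the following inequalities, in the order given.

1. Each key makes at most one move. Once equality is imposed, let $d_r$ be the number of the port chosen in region $r$. Any function of $d_r$ is linear in the indicators of that key.
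2. For each cell, at most one of two moves occurs: the key moves to its port, or its cover moves. After equality is imposed, no messenger can leave or stop at a port that was not chosen.
3. For each link, at most one messenger moves.
4. In region $r\in\{2,4\}$, at most $s-d_r+2$ counters move, since the key passes the others.
5. The number of moved fillers is at most $d_r-1$ for $r=2$ and for $r=4$. This is the capacity condition at the gap after the last counter of region $r$. Equality gives $d_2=d_4=:d$.
6. The indices of the $d-1$ moved fillers sum to at least $d(d-1)/2$.

Exactly the plans $\pi(a,b,c,d)$ remain. ∎

### 4.3 Counting gates

The next lemma is the Sidon set argument mentioned in the introduction. We include the proof because our inputs are arbitrary polynomials.

**Lemma 8.** A circuit producing exactly $\mathcal F$ has at least $|\mathcal F|/2$ $\min$ gates.

*Proof.* We first show that $f_1+f_2=f_3+f_4$ in $\mathcal F$ implies $f_3\in\{f_1,f_2\}$. Move indicators are linear, so every move of $f_3$ occurs in $f_1$ or $f_2$. Suppose the quadruple of $f_3$ differs from that of $f_1$ in some coordinate and from that of $f_2$ in some coordinate. Choose a link involving both coordinates, which may coincide. The corresponding messenger move of $f_3$ occurs in neither plan, a contradiction.

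It follows that a set $Y$ with $|Y|\ge2$ has at most one translate $Y+R$ inside $\mathcal F$.

Given $f\in\mathcal F$, walk backwards from the output. Maintain a gate whose set $Y$ satisfies $|Y|\ge2$ and $f\in Y+R\subseteq\mathcal F$ for some $R$. At a $+$ gate, uniqueness of the translate forces one incoming set to be a singleton, and we continue to the other. At a $\min$ gate, take an incoming set containing $f-R$. Continue to it unless it is a singleton, in which case stop.

The walk ends on a wire entering a $\min$ gate. This wire determines both $R$ and $f-R$, hence $f$. Each $\min$ gate has two incoming wires. ∎

Lemmas 7 and 8 give our first result.

**Theorem 9.** *For $5\le S\le n/26$, every correct $(\min,+)$ circuit for $1|\textit{resch-LIFO}|\sum w_jC_j$ with integer polynomials as inputs has at least $\frac12(S-4)\lfloor n/32\rfloor^3$ $\min$ gates. In this range, recursion (1) is optimal among such circuits up to a constant factor.*

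## 5 Reduction from maximum-weight clique

In Section 4 we could discard unwanted moves and use a different instance for every plan. We now need a single instance whose costs rule out the unwanted moves and leave the intended choices open.

Fix integers $1\le\kappa\le k$ and put $q=3k+\kappa$. We are given the complete graph on $V=\{1,\dots,N\}$, where $N\ge20k$, with integer edge weights $0\le g(u,u')\le W$ and $W\ge1$. Let $F^*$ be the maximum weight of a $q$-clique. Put

$$b=\binom N\kappa,\qquad g(u,u)=-q^2W,\qquad H=q^4W,$$

and let $S\ge16b$. For vertex sets $U,U'$, write $g(U,U')=\sum_{u\in U,u'\in U'}g(u,u')$. Let $g(U)$ be the total weight of the pairs of distinct vertices in $U$.

A *selection* $\mathbf v=(v_1,\dots,v_5)$ consists of $k$-subsets $v_1,v_3,v_5$ and $\kappa$-subsets $v_2,v_4$ of $V$. Its value is

$$F(\mathbf v)=\sum_{rr'\in\mathcal E}g(v_r,v_{r'})+\sum_{r\ne4}g(v_r).$$

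We have $|F(\mathbf v)|\le H/2$. If $v_2=v_4$, then $F(\mathbf v)$ is the weight of a $q$-clique when $v_1,v_2,v_3,v_5$ are disjoint, and is negative otherwise. Number the $\kappa$-subsets by $d(\cdot)\in\{1,\dots,b\}$. Then

$$F^*=\max_{\mathbf v}\big\{F(\mathbf v)-2H\,|d(v_2)-d(v_4)|\big\}.\tag{4}$$

### 5.1 Fans

The role of the key is now played by a list of items that is indifferent between several destinations.

Let $0<a_1<\dots<a_\beta\le L$ be integers, and put $\theta_j=1/a_j$ and $\theta_{\beta+1}=0$. A *fan* of strength $G$ at site $x$, with destinations $x+a_1,\dots,x+a_\beta$, is a list of $\beta$ items. Item $j$ has mass $G(\theta_j^2-\theta_{j+1}^2)$ and target $x+\tau_j$, where

$$\tau_j=\frac1{\theta_j+\theta_{j+1}},\qquad a_1/2<\tau_1<\dots<\tau_\beta=a_\beta .$$

The fan *chooses* destination $j$ if items $1,\dots,j-1$ stop at $x$ and items $j,\dots,\beta$ stop at $x+a_j$.

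**Lemma 10.** If a fan chooses a destination, its first-order cost is $-\varepsilon G$. In any other plan, its first-order cost is at least $-\varepsilon G+\varepsilon GL^{-4}$.

*Proof.* Measure costs in units of $\varepsilon G$, and let item $j$ stop at $x+y_j$. By the LIFO condition, the positive entries of $(y_1,\dots,y_\beta)$ are non-increasing. Put $\psi_j(y)=(1-\theta_jy)^2$. A block of items $i,\dots,j$ with common entry $y$ costs $\psi_i(y)-\psi_{j+1}(y)$. This proves the first claim.

The cost of the block also equals $My(y-2\tau)$, where $M>0$ and $\tau$ is the mass-weighted mean of $\tau_i,\dots,\tau_j$. For integer $y$, its values have a common denominator of at most $L^4$. Any strict improvement obtained by changing the entry of one block therefore saves at least $L^{-4}$.

Consider all nonnegative integer vectors whose positive entries are non-increasing. If such a vector is not a choice, the first applicable rule below improves it and keeps it in this set.

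1. If an item has positive cost, set its entry to zero.
2. If $y_j>0=y_{j+1}$, then $y_j\le2\tau_j<2\tau_{j+1}$. Set $y_{j+1}=y_j$.
3. Suppose two adjacent maximal blocks have entries $y>y'>0$. Their means satisfy $\tau<\tau'$. If $\tau<(y+y')/2$, lower the first block to $y'$. Otherwise $\tau'>(y+y')/2$, and we raise the second block to $y$.
4. In the remaining case, a suffix $j,\dots,\beta$ has a common entry $y\ne a_j$ and all earlier entries are zero. Replace $y$ by $a_j$.

The cost tends to infinity with the entries, so its minimum is attained. It is attained only at choices, and every other vector costs at least $L^{-4}$ more. ∎

### 5.2 The instance

Each region contains a rooted tree whose leaves are the possible values of $v_r$. In regions 1, 3 and 5, all leaves have depth $k$ and every node has at most $N$ children. This keeps the fans small enough for the stack. In regions 2 and 4, the root has $b$ leaves as children, in the order given by $d$.

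**Sites.** Allocate the *stages* $[\Lambda_t,2\Lambda_t)$, where $\Lambda_t=20\cdot10^tN^k$ and $t=1,2,\dots$, to the regions in order. A region receives one stage for each level of its tree, then an *aim stage*, then an *exit stage*.

- The root gets one site, and every other node gets a cell in the stage of its level. Write $x_v$ for the site of the root or the port of node $v$.
- In regions 2 and 4, the root site $x$ is followed by two more sites $x+1,x+2$, called the *gate*.
- The aim stage of region $r$ has no sites. Its left endpoint is denoted by $T_r$.
- The exit stage has one site, the *exit*.

There are also a first site $0$ and a last site $Z$.

**Scales.** The number $n$ of jobs will not depend on the masses. Let $L$ be the larger of $n$ and the right endpoint of the last stage, and set

$$\Gamma_j=L^{-8j},\quad \mu=\Gamma_{2k+3},\quad \varepsilon=\Gamma_{2k+4},\quad \eta=\frac{\varepsilon^2\mu^2}{2H},\quad Z=100HL^2 .$$

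**Items.** All items other than the fillers belong to one of the classes $1,\dots,2k+3$. Sites not mentioned below are empty.

- *Fillers.* Site $0$ carries $b$ items with target $Z$ and mass $4H\eta/(\varepsilon Z^2)$.
- *Gate items* (class 1). The first site of a gate carries $S-b-1-6k$ items in region 2 and $S-b-1-4k$ items in region 4. Their mass is $\Gamma_1$ and their target is the second site of the gate.
- *Fans* (class $2t+2$ at depth $t$). Every non-leaf node $v$ has a fan at $x_v$ whose destinations are the ports of its children. Its strength is $\Gamma_{2t+2}/(1-\theta_1)^2$, which lies in $[\Gamma_{2t+2},2\Gamma_{2t+2}]$.
- *Covers.* The cover of $v$ has target $x_v+1$. For a non-leaf node at depth $t\ge1$, it has class $2t+1$ and mass $\Gamma_{2t+1}$. For a leaf, it has class $2k+1$ and mass $\Gamma_{2k+1}+\alpha_v$. The number $\alpha_v\in[0,\Gamma_{2k+1}]$ is fixed in Section 5.4.

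Put $o_r=3N(5-r)$. The port of a leaf $v$ of region $r$ carries the following items, in this order.

- *Markers* (class $2k+3$, mass $\mu$). For $j=1,\dots,13N$, marker $j$ has target $T_r+j-\frac12+\xi_j-\xi_{j-1}$. Here $\xi_j=-g(\{u\},v)/(4H)$ if $j=o_{r''}+u$ for some link $r''r$ and some $u\in V$, and $\xi_j=0$ otherwise. Note that $|\xi_j|\le1/8$.
- *Messengers* (class $2k+3$, mass $\mu$). For each link $rr'$ and each $u\in v$ there are two messengers, with *codes* $c=o_r+u$ and $c=o_r-u$ and targets $T_{r'}+c$. The messengers of a port are listed by decreasing target.
- One *blocker* (class $2k+2$, mass $\Gamma_{2k+2}$), whose target is the exit of region $r$.

There are $n=\Theta(N^{k+1}+S)$ jobs, and $\varepsilon$ meets the condition of Section 3. An item of class $j$ has mass between $\Gamma_jL^{-4}$ and $2\Gamma_j$. The non-fillers have total mass at most $2L^{-7}$ and targets at most $L$. Substituting in (2) gives the following bounds.

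**Observation 11.** In every plan, the absolute values of the second-order costs of the non-fillers sum to at most $\varepsilon^2$. A filler costs $-4H\eta$ if it stops at $Z$, and at least $-12H\eta L/Z\ge-\eta/(8L)$ otherwise. In particular, the fillers together cost at least $-\varepsilon^2$.

### 5.3 Optimal plans

Given a selection $\mathbf v$, call a node *active* if it lies on the path from its root to the selected leaf. The *standard stops* for $\mathbf v$ are the following.

| Items | Standard stop |
|---|---|
| Gate items | their target |
| Cover and port items of an inactive node $v$ | $x_v+1$ |
| Cover of an active node $v$ | $x_v$ |
| Fan of an active node | chooses the active child |
| Blocker of an active leaf | the exit of its region |
| Markers of an active leaf $v$ | $x_v$ |
| Messengers of $v_r$ for link $rr'$ | the port of $v_{r'}$ |

Define $\pi(\mathbf v,\varphi)$ as follows. Exactly $\varphi$ fillers move to $Z$, and the other fillers are unmoved. A messenger of an active leaf with code $c$ ends at marker $c$ of its destination. Every other item whose standard stop is a later site ends at the spacer of that site. All remaining jobs are unmoved.

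**Lemma 12.** If $\varphi\le\min\{d(v_2),d(v_4)\}$, then $\pi(\mathbf v,\varphi)$ is a plan. Conversely, in a plan with the standard stops for $\mathbf v$, at most $\min\{d(v_2),d(v_4)\}$ fillers reach $Z$.

*Proof.* Within a region, the active fans and then the active blocker move one after another. Each of these moves passes only later items of its own fan, entire inactive cells or gates, spacers, and possibly a cover with the same end.

Messengers leaving a common port are listed by decreasing end. Among those arriving at a common port, messengers from earlier regions have larger codes. They all end before the outgoing items of that port. Since the links do not cross, the LIFO condition holds.

The gap after the last gate item of region $r\in\{2,4\}$ is spanned by all items of that gate, by $b-d(v_r)+1$ fan items, and by $6k$ or $4k$ messengers, respectively. This leaves room for exactly $d(v_r)$ fillers, which proves the converse.

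Outside the gates, a gap is spanned by at most $b$ fillers, $12k$ messengers of active leaves, $b$ items of an active fan or blocker, and $13N+6k+2$ items of one cell. The total is at most $16b\le S$. ∎

**Lemma 13.** Let $\mathrm{OPT}'$ be the least cost of a plan $\pi(\mathbf v,\varphi)$. Then $\mathrm{OPT}'-\eta/8\le\mathrm{OPT}\le\mathrm{OPT}'$.

*Proof.* Let $\pi$ be an optimal plan. It moves no spacer.

*The stops of $\pi$ are standard.* Otherwise, let $j$ be the first class for which no selection matches the stops of $\pi$ on classes $1,\dots,j$. Take a selection $\mathbf v$ that matches the classes below $j$. We compare the first-order costs in class $j$ with the standard ones.

- Gate items, inactive covers and active blockers have their targets as standard stops. No other stop is as good.
- An item at an inactive port $x$ is passed by the cover, which has an earlier class. It can stop only at $x$ or $x+1$, and its target lies beyond $x+1$.
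- The cover of an active node $v$ is passed by the parent's fan, which has an earlier class. It cannot stop beyond $x_v$.
- Active fans are dealt with by Lemma 10.
- Consider a marker or messenger of an active leaf whose target lies in the aim stage of region $r$. If it goes beyond the port of $v_r$, it passes the blocker there, which has an earlier class. It must then travel at least to the exit of region $r$, and so stops more than $8T_r$ beyond its target. The port of $v_r$ lies less than $2T_r$ before the target, so it is the best available stop.

Thus no item or active fan of class $j$ does better than standard. By the choice of $j$, either some active fan in this class chooses no destination, or some other item in it has a nonstandard stop. This loses at least $\varepsilon\Gamma_jL^{-4}$.

An item of a later class recovers at most $2\varepsilon\Gamma_{j+1}L^2$ to first order. By Observation 11, the cost of $\pi$ exceeds that of $\pi(\mathbf v,0)$ by at least

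$$\varepsilon\Gamma_jL^{-4}-2\varepsilon\Gamma_{j+1}L^3-3\varepsilon^2\ \ge\ \varepsilon\Gamma_j\,(L^{-4}-2L^{-5}-3L^{-8})>0 .$$

This contradicts optimality. Hence $\pi$ has the standard stops for some $\mathbf v$.

*The ends in $\pi(\mathbf v,\varphi)$ are the best ones for these stops.* At an empty site there is no choice. A fan item or cover arriving at a port finds only larger targets there, so it should pass none of these items. A fan item or marker staying at its own site is followed there only by larger targets, so it should remain unmoved.

A messenger with code $c$ that passes the first $j$ markers of its destination pays for them

$$2\varepsilon^2\mu^2\Big[\sum_{i=1}^j\big(i-\tfrac12-c\big)+\xi_j\Big]=\varepsilon^2\mu^2\big[(j-c)^2-c^2+2\xi_j\big].\tag{5}$$

As $|\xi_j|\le1/8$, this is smallest for $j=c$. The items after the markers have larger targets than the messenger, so passing them does not help.

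Let $\varphi$ be the number of fillers reaching $Z$ in $\pi$. By Lemma 12, $\pi(\mathbf v,\varphi)$ is a plan. Only the remaining fillers can cost less in $\pi$ than in this plan, and by Observation 11 they save at most $\eta/8$ in total. ∎

### 5.4 Balancing the costs

It remains to choose the numbers $\alpha_v$ so that the cost of $\pi(\mathbf v,\varphi)$ reproduces (4). We sort the terms of this cost into four groups.

*First-order costs of gates, fans and covers.* Making a non-root fan at depth $t$ active changes its first-order cost by $-\varepsilon G\psi_1(1)=-\varepsilon\Gamma_{2t+2}$. Making a cover active increases its cost by $\varepsilon$ times its mass. Each level of each tree has exactly one active node. This group therefore contributes a constant plus $\varepsilon\sum_r\alpha_{v_r}$. By (2), the $\alpha_v$ occur in no other term.

*First-order costs of active messengers.* Let the messengers of link $rr'$ travel from port $x$ to port $y$. Their targets are symmetric about $T_{r'}+o_r$, so together they cost

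$$2|v_r|\,\varepsilon\mu\,\big[(T_{r'}+o_r-y)^2-(T_{r'}+o_r-x)^2\big].$$

Since $|v_r|$ is fixed, this is a function of $v_r$ plus a function of $v_{r'}$.

*Edge weights.* The terms $2\varepsilon^2\mu^2\xi_c$ in (5) sum to $-\eta\sum_{rr'\in\mathcal E}g(v_r,v_{r'})$.

*All other terms.* The fillers contribute $-4H\eta\varphi$. Every remaining term depends only on the leaf selected in the item's own region. For an item at a port, we move the value that the term takes when the node is inactive into the constant.

The cost of $\pi(\mathbf v,\varphi)$ is therefore

$$C_0+\sum_{r=1}^5\big(\Phi_r(v_r)+\varepsilon\alpha_{v_r}\big)-\eta\sum_{rr'\in\mathcal E}g(v_r,v_{r'})-4H\eta\varphi .$$

Here $C_0$ is independent of $\mathbf v$ and $\varphi$, and the functions $\Phi_r$ are independent of the $\alpha_v$. Each $\Phi_r(v)$ consists of at most $3n$ first-order terms, each of absolute value at most $\varepsilon\Gamma_{2k+2}L^2$, and of second-order terms of total absolute value at most $3\varepsilon^2$. Hence $|\Phi_r(v)|\le4\varepsilon\Gamma_{2k+1}L^{-5}$.

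For a leaf $v$ of region $r$, set

$$\varepsilon\alpha_v=\tfrac12\varepsilon\Gamma_{2k+1}-\Phi_r(v)+\eta\rho_r(v),\qquad
\rho_r(v)=\begin{cases}-g(v),& r=1,3,5,\\ 2Hd(v)-g(v),& r=2,\\ 2Hd(v),& r=4.\end{cases}$$

Since $|\eta\rho_r(v)|\le\varepsilon^2$, we have $0\le\alpha_v\le\Gamma_{2k+1}$, as required. With $C=C_0+\frac52\varepsilon\Gamma_{2k+1}$, the cost becomes

$$C-\eta\big[F(\mathbf v)+4H\varphi-2Hd(v_2)-2Hd(v_4)\big].$$

The best admissible $\varphi$ is $\min\{d(v_2),d(v_4)\}$, which turns the bracket into the expression maximized in (4). By Lemma 13,

$$F^*\le\frac{C-\mathrm{OPT}}{\eta}\le F^*+\frac18.\tag{6}$$

Finally we pass to integers. All job data have absolute value $O(Z^2)$. Replace them by multiples of $1/K$, with error $O(1/K)$ and with processing times kept positive. This changes the cost of any plan by $O(n^2Z^2/K)$, which is below $\eta/8$ for a suitable integer $K=(LH)^{O(k)}$. It also suffices to know $C$ to within $\eta/8$, since rounding the quotient in (6) then still gives $F^*$.

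Multiply all data by $K$, which multiplies costs by $K^2$, and make the weights positive as in Section 2. With prefix sums over the lists, each $\Phi_r(v)$ and the constant $C$ can be evaluated to the required precision in $O(n)$ operations on numbers with $O(\log(nW))$ bits. We have proved the following.

**Theorem 14.** *Fix $1\le\kappa\le k$. Given a complete graph on $N\ge20k$ vertices with integer edge weights in $[0,W]$, and any $S\ge16N^\kappa$, one can construct an instance of $1|\textit{resch-LIFO}|\sum w_jC_j$ with capacity $S$ and $n=\Theta(N^{k+1}+S)$ jobs whose optimal value determines the maximum weight of a $(3k+\kappa)$-clique. The job data are positive integers bounded by a polynomial in $n$ and $W$. Construction and decoding take $O(n^2)$ arithmetic operations.*

**Corollary 15.** *Assume the combinatorial clique hypothesis, and let $0<\gamma\le1$ and $\delta>0$. No combinatorial algorithm solves all instances with polynomially bounded data and $S\le n^\gamma$ in $O(n^{3+\gamma-\delta})$ time. In particular, none solves the problem in $O(n^{4-\delta})$ time.*

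*Proof.* Give weight 1 to the edges of the input graph and weight 0 to its non-edges. Choose $k>\max\{3,1/\gamma,6/\delta\}$, $\kappa=\lfloor\gamma k\rfloor$ and $S=16N^\kappa$. Then $n=\Theta(N^{k+1})$, and $S\le n^\gamma$ for large $N$. Moreover,

$$(k+1)(3+\gamma-\delta)\le 3k+\kappa+5-\delta k<q-1,\qquad 2(k+1)\le q-1 .$$

The assumed algorithm would thus detect $q$-cliques combinatorially in $O(N^{q-1})$ time. ∎

### 5.5 Extension to an unlimited stack

If $S\ge n$, the index $\ell$ can be dropped from (1), which gives an $O(n^3)$ algorithm.

For a matching bound, omit regions 2 and 4, their links and the fillers, and put $b=N$ and $q=3k$. No gates remain, and the proof of Lemma 12 shows that the standard plans respect every capacity $S\ge16N$. The proof of Lemma 13 used the capacity only to limit the fillers. Sections 5.3 and 5.4 therefore apply as before, and an instance with $\Theta(N^{k+1})$ jobs determines the maximum weight of a $3k$-clique. For large $k$, both $(k+1)(3-\delta)$ and $2(k+1)$ are below $3k-1$.

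**Corollary 16.** *Under the combinatorial clique hypothesis, no combinatorial algorithm solves all instances with an unlimited stack and polynomially bounded data in $O(n^{3-\delta})$ time, for any $\delta>0$.*

## 6 Conclusions

For total weighted completion time, both the cubic dependence on $n$ and the factor $S$ in the algorithm of Nicosia et al. (2021) are necessary for two classes of methods. For $(\min,+)$ circuits with integer polynomial inputs, this holds unconditionally and up to a constant factor when $5\le S\le n/26$. For combinatorial algorithms, it holds in the exponent for every bound $S\le n^\gamma$ with $0<\gamma\le1$, under the combinatorial clique hypothesis.

The exact exponent for unrestricted algorithms remains open. Observation 2 shows that it is smaller, and Theorem 14 converts any algorithm for the problem into one for maximum-weight clique.

Our reduction needs a growing capacity, and its processing times and weights vary widely. It does not settle the case of a small constant stack or the unweighted objective $\sum C_j$. Our lower bounds also do not cover the objectives that involve due dates.
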